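# N-term Wiener chaos approximation rates in all moments for elliptic PDEs with lognormal coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the diffusion equation with a deterministic source and the coefficient $a_*+a_0\exp(\sum_j y_j\psi_j)$, where the $y_j$ are independent standard Gaussian variables. We assume a pointwise weighted summability condition on the $\psi_j$, with reciprocal weights in $\ell^q$. It is weaker than the conditions under which Hoang and Schwab, and later Bachmayr, Cohen, DeVore and Migliorati, obtained $N$-term rates in mean square.

Under this condition we construct a single sequence of $N$-term polynomials whose $H^1_0$-error is at most $C(y)N^{-1/q}$ for all $N$, where $C(y)$ has finite moments of every order. Truncated Hermite series can fail to have this property: they can be unbounded in $L^r$ for every $r>2$. For $q\le2$, and fields whose series converges almost surely in $L^\infty$, our condition is equivalent to $p$-summability of the Hermite coefficients for every source, with $1/p=1/q+1/2$.

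We deduce the rate $N^{-1/q}$ for stochastic Galerkin approximations in their energy norm, with or without an auxiliary Gaussian measure. For square integrable sources, and under a similar condition on the gradients $\nabla\psi_j$, we also construct Finite Element approximations with convergence rates in all moments.

## 1 Introduction

Best $N$-term approximation rates are the benchmark for polynomial discretizations of PDEs with random inputs. For lognormal diffusion coefficients depending on countably many Gaussian variables, the first such rate is due to Hoang and Schwab [9]. Let $b_j=\|\psi_j\|_{L^\infty}$. They showed that $(jb_j)\in\ell^p$, $0<p\le1$, implies $p$-summability of the coefficients of the solution in a rescaled Hermite basis. From this they derived the mean-square rate $N^{-(1/p-1/2)}$ for a stochastic Galerkin method, and rates for its Finite Element discretization.

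Later work has mainly weakened the hypothesis. Bachmayr, Cohen, DeVore and Migliorati [1] proved the mean-square rate $N^{-1/q}$, $0<q<\infty$, for truncated Hermite series whenever
$$
\operatorname*{ess\,sup}_{x}\sum_j\rho_j|\psi_j(x)|<\infty,\qquad(\rho_j^{-1})\in\ell^q. \tag{1.1}
$$
Fully discrete versions are given in [2, 5], and an approach by holomorphy in [7]. Marcati, Schwab and Zech [12] improved the exponent for expansions in Riesz bases of Sobolev spaces. Dũng, Hoang and Nguyen [6] improved the sufficient condition for globally supported $\psi_j$.

These rates are measured in $L^2$ with respect to the Gaussian measure, or in $L^r$ with $r\le2$ as in [5]. There is a reason for this restriction. Hermite polynomials are not a basis of $L^r$ for $r\ne2$ [15], and their $L^r$ norms grow exponentially with the degree when $r>2$. Yet errors in $L^r$, $r>2$, are what controls higher moments and tails of the solution. They also control the Galerkin energy norm, because the coefficient is unbounded. In [8, 9] the latter difficulty is handled by auxiliary Gaussian measures, whose construction there requires $(b_j)\in\ell^1$.

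The purpose of this paper is to remove the restriction to mean square, with no loss in the rate. Our main result, Theorem 4.5, provides $N$-term polynomials $Q_Nu$, independent of $r$, such that
$$
\mathbb E\Big[\sup_{N\ge1}\big(N^{1/q}\|u-Q_Nu\|_{H^1_0}\big)^r\Big]<\infty\qquad\text{for every }r<\infty. \tag{1.2}
$$
To our knowledge, no dimension-independent algebraic rate for polynomial approximation was previously available for any $r>2$, even under the hypothesis of [9].

We prove (1.2) under Assumption 2.1. This follows from (1.1), and also from $(b_j)\in\ell^p$ with $p\le1$ and $1/q=1/p-1/2$. In the range $p\le1$ of [9], the assumption is necessary for $p$-summability of the Hermite coefficients for all sources (Theorem 4.8). Every sufficient condition for that property therefore gives (1.2). For example, if $\psi_j(x)=j^{-\alpha}\sin(j\pi x)$ with $\alpha>1$, we obtain all rates below $\alpha-1/2$ in every moment. The mean-square rates of [9] and [1] are those below $\alpha-3/2$ (for $\alpha>2$) and $\alpha-1$, respectively.

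Section 2 states the problem and its Galerkin discretizations. Section 3 bounds the parametric derivatives by refining the weighted argument of [1]. From [1, 9] we also take the idea of using derivatives of bounded order in each variable. Section 4 replaces the Hermite series by a different polynomial expansion, which converges unconditionally in every $L^r$. It is controlled by a dimension-free square function inequality, related in spirit to Bourgain's inequalities for Hoeffding decompositions [4]. Section 5 treats spatial discretization.

We write $\mathcal F$ for the set of finitely supported sequences in $\mathbb N_0$, ordered componentwise. For $\nu\in\mathcal F$, let $|\nu|=\sum_j\nu_j$, let $|\nu|_0$ be the number of nonzero entries, and let $\nu\wedge m=(\min\{\nu_j,m\})_j$. We set $0^0=1$. The standard Gaussian measures on $\mathbb R$ and $\mathbb R^{\mathbb N}$ are $\gamma_1$ and $\gamma$, and $\mathbb E$ denotes the mean. Hilbert spaces $X$ are real and separable, and $L^r(X)=L^r(\mathbb R^{\mathbb N},\gamma;X)$. The orthonormal tensorized Hermite polynomials are $H_\nu$, and $v_\nu=\mathbb E[vH_\nu]$.

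## 2 Problem Formulation

Let $D\subset\mathbb R^d$, $d\ge1$, be a bounded Lipschitz domain. Let $V=H^1_0(D)$ with $\|v\|_V=\|\nabla v\|_{L^2(D)}$. Given $f\in V'$, we seek $u(y)\in V$ such that
$$
\int_Da(x,y)\nabla u(y)\cdot\nabla v\,dx=\langle f,v\rangle\qquad\forall v\in V. \tag{2.1}
$$

### 2.1 The lognormal coefficient

As in [9], the coefficient is
$$
a=a_*+a_0e^{g},\qquad g(x,y)=\sum_{j\ge1}y_j\psi_j(x),
$$
where $a_*,a_0,\psi_j\in L^\infty(D)$, $a_*\ge0$ and $\operatorname{ess\,inf}a_0>0$. We denote the essential infimum and supremum of $a(\cdot,y)$ by $\check a(y)$ and $\hat a(y)$.

**Assumption 2.1** *Let $0<q<\infty$, and put $\beta=\min\{1/2,1/q\}$ and $t=1/(1-\beta)$. There is a positive sequence $(\rho_j)$ such that*
$$
\sum_j\rho_j^{-q}<\infty,\qquad\sum_j\big(\rho_j|\psi_j(x)|\big)^t\le1\quad\text{for a.e. }x\in D.
$$

Thus $t=2$ for $q\le2$, and $t=q/(q-1)$ for $q>2$. Any finite bound in place of $1$ can be reduced to $1$ by rescaling $\rho$.

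**Remark 2.2** Since $t>1$, condition (1.1) implies Assumption 2.1. If $(b_j)\in\ell^p$ with $p\le1$, the assumption holds with $1/q=1/p-1/2$. To see this, take $\rho_j$ proportional to $b_j^{p/2-1}$, and $\rho_j=2^j$ if $b_j=0$.

Define
$$
Z(y)=\Big(\sum_j|y_j/\rho_j|^{1/\beta}\Big)^{\beta},\qquad\Gamma=\{y:Z(y)<\infty\}.
$$

**Lemma 2.3** *Under Assumption 2.1, $\gamma(\Gamma)=1$, and the series for $g$ converges in $L^\infty(D)$ for $y\in\Gamma$. The variables $e^Z$, $\hat a$ and $1/\check a$ have finite moments of all orders.*

*Proof.* Since $1/\beta\ge q$, we have $\mathbb EZ^{1/\beta}<\infty$. The exponents $t$ and $1/\beta$ are conjugate, so Hölder's inequality gives the convergence and the bound $\|g(\cdot,y)\|_{L^\infty}\le Z(y)$. The variable $Z$ is the norm of a centered Gaussian vector in the separable Banach space $\ell^{1/\beta}$. By Fernique's theorem [3], such a norm satisfies $\mathbb Ee^{cZ^2}<\infty$ for some $c>0$. Finally, $\hat a+1/\check a\le Ce^Z$. ∎

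For $y\in\Gamma$, problem (2.1) therefore has a unique solution. The set $\Gamma$ is invariant under changes of finitely many coordinates, and $u$ depends smoothly on any finite set of coordinates. Each derivative $\partial^\mu u$ is a continuous function of $g(\cdot,y)\in L^\infty(D)$, and hence is strongly measurable.

### 2.2 Stochastic Galerkin Approximation

For finite $\Lambda\subset\mathcal F$ put $\mathcal V_\Lambda=\{\sum_{\nu\in\Lambda}v_\nu H_\nu:v_\nu\in V\}$. If $\Lambda$ is downward closed, the $H_\nu$ may be replaced by the monomials $y^\nu$. In that case $\mathcal V_\Lambda$ is also the trial space built in [9] from rescaled Hermite polynomials.

Call a weight $w(y)$ *admissible* if $w>0$ almost surely and $\mathbb Ew^{1+\delta}<\infty$ for some $\delta>0$. Define
$$
B_w(v,v')=\mathbb E\Big[w\int_Da\nabla v\cdot\nabla v'\,dx\Big],\qquad\|v\|_{B_w}=B_w(v,v)^{1/2}.
$$
The Gram matrices of $(H_\nu)_{\nu\in\Lambda}$ with weights $w\check a$ and $w\hat a$ are finite and positive definite. Hence $\|\cdot\|_{B_w}$ is an equivalent norm on $\mathcal V_\Lambda$. Each closed subspace $\mathcal U\subset\mathcal V_\Lambda$ thus contains a unique *Galerkin solution* $u_{\mathcal U}$, defined by
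$$
B_w(u_{\mathcal U},v)=\mathbb E[w\langle f,v\rangle]\qquad\forall v\in\mathcal U.
$$
By (2.1), it is the $B_w$-orthogonal projection of $u$. Since $w\hat a\in L^{1+\delta/2}$, Hölder's inequality gives
$$
\|u-u_{\mathcal U}\|_{B_w}\le C\inf_{v\in\mathcal U}\|u-v\|_{L^r(V)},\qquad r=2+4/\delta, \tag{2.2}
$$
with $C$ independent of $\mathcal U$. The left side controls the error in $L^2(V)$ provided that
$$
w\check a\ge c>0\quad\text{almost surely}. \tag{2.3}
$$

Three choices of $w$ are of interest.

1. The weight $w=1$ gives the standard Galerkin method.
2. The weight $w=1/\check a$ satisfies (2.3); compare the weighted formulation of Mugler and Starkloff [14].
3. Let $\sigma_j\ge1$ with $\sum_j(\sigma_j-1)<\infty$, and put $\delta_j=1-\sigma_j^{-2}$. The density of $\bigotimes_jN(0,\sigma_j^2)$ with respect to $\gamma$ is a constant multiple of $\exp(\frac12\sum_j\delta_jy_j^2)$. It is admissible, because $(\delta_j)\in\ell^1$ and $\sup_j\delta_j<1$.

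In the third case, the inequality $2|y_j\psi_j|\le\delta_jy_j^2+\psi_j^2/\delta_j$ shows that (2.3) holds if $\sum_{j:\psi_j\ne0}\psi_j^2/\delta_j\in L^\infty(D)$. This covers the choice $\sigma_j=e^{cb_j}$, $c>0$, of [8, 9] when $(b_j)\in\ell^1$. It also covers $\sigma_j^2=1+\rho_j^{-2}$ whenever $q\le2$.

## 3 Regularity of the parametric solution

We begin with an inequality for sequences.

**Lemma 3.1** *Let $\phi_j\ge0$ and $\sum_j\phi_j^t\le1$. For $n\ge1$, $0\le l\le n$ and numbers $c_\mu\ge0$,*
$$
\sum_{|\mu|=n}\Big(\sum_{\lambda\le\mu,\,|\lambda|=l}\frac{\phi^\lambda}{\lambda!}c_{\mu-\lambda}\Big)^2\le\Big(\frac{n^{\beta l}}{l!}\Big)^2\sum_{|\mu|=n-l}c_\mu^2.
$$

*Proof.* If $|\mu|=n$, the support of $\mu$ has at most $n$ elements. Hölder's inequality gives $\sum_{j:\mu_j\ne0}\phi_j^{2-t}\le n^{2-2/t}=n^{2\beta}$. By the multinomial theorem,
$$
\sum_{\lambda\le\mu,\,|\lambda|=l}\frac{\phi^{(2-t)\lambda}}{\lambda!}\le\frac{n^{2\beta l}}{l!}.
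$$
By Cauchy–Schwarz, the term with index $\mu$ in the assertion is therefore at most
$$
\frac{n^{2\beta l}}{l!}\sum_{\lambda\le\mu,\,|\lambda|=l}\frac{\phi^{t\lambda}}{\lambda!}c_{\mu-\lambda}^2.
$$
Sum over $\mu$ and use $\sum_{|\lambda|=l}\phi^{t\lambda}/\lambda!\le1/l!$. ∎

**Theorem 3.2** *Under Assumption 2.1, let $\Phi(y)=\|f\|_{V'}/\check a(y)$. For $y\in\Gamma$ and $n\ge0$,*
$$
\sum_{|\mu|=n}\Big(\frac{\rho^\mu}{\mu!}\|\partial^\mu u(y)\|_V\Big)^2\le(2n^\beta)^{2n}\Phi(y)^2. \tag{3.1}
$$

*Proof.* Fix $y$ and put
$$
z_\mu=\frac{\rho^\mu\partial^\mu u}{\mu!},\qquad\alpha_\lambda=\frac{\rho^\lambda\partial^\lambda a}{\lambda!},\qquad\phi_j=\rho_j|\psi_j|.
$$
Since $a_*\ge0$, we have $|\alpha_\lambda|\le a\phi^\lambda/\lambda!$. For $|\mu|=n\ge1$, Leibniz' rule applied to (2.1) gives
$$
\int_Da\nabla z_\mu\cdot\nabla v\,dx=-\sum_{0\ne\lambda\le\mu}\int_D\alpha_\lambda\nabla z_{\mu-\lambda}\cdot\nabla v\,dx.
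$$
Taking $v=z_\mu$ yields
$$
\|a^{1/2}\nabla z_\mu\|_{L^2(D)}\le\sum_{l=1}^n\Big\|\sum_{\lambda\le\mu,\,|\lambda|=l}\frac{\phi^\lambda}{\lambda!}\,a^{1/2}|\nabla z_{\mu-\lambda}|\Big\|_{L^2(D)}.
$$
Let $d_n^2=\sum_{|\mu|=n}\|a^{1/2}\nabla z_\mu\|_{L^2(D)}^2$. Minkowski's inequality and Lemma 3.1, applied at almost every $x$, give
$$
d_n\le\sum_{l=1}^n\frac{n^{\beta l}}{l!}\,d_{n-l}.
$$
If $d_k\le(2k^\beta)^kd_0$ for all $k<n$, the right side is at most $(\sqrt e-1)(2n^\beta)^nd_0$. By induction, $d_n\le(2n^\beta)^nd_0$ for all $n$. The claim follows from $d_0\le\check a^{-1/2}\|f\|_{V'}$ and $a\ge\check a$. ∎

## 4 Best N-term approximation

### 4.1 Univariate polynomial operators

For $h\in L^r(\gamma_1;X)$, let $Jh$ be the antiderivative of $h$ with $\gamma_1$-mean zero. All operators in this subsection are sums and products of integral operators with scalar kernels. They therefore act on functions with values in any Hilbert space $X$, and commute with bounded linear maps between such spaces. We write $\|T\|_r$ for the supremum over $X$ of the operator norm of $T$ on $L^r(\gamma_1;X)$.

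For one fixed $r$, Jackson estimates with a Gaussian weight are classical; see [11]. We need operators that work for all $r$ at once, and can afford a generous degree.

**Lemma 4.1** *There are operators $T_k$, $k\ge1$, such that $T_kh$ is a polynomial of degree less than $2^{7k}$ with mean zero, and*
$$
\|J\|_r\le C_r,\qquad\|J-T_k\|_r\le C_r2^{-k}\qquad\text{for every }2\le r<\infty.
$$

*Proof.* We use the following criterion. Suppose that $Th(y)=\int\mathcal K(y,z)h(z)\,dz$ and
$$
|\mathcal K(y,z)|\,e^{(z^2-y^2)/(2r)}\le\mathcal K_0(y-z).
$$
Then $\|T\|_r\le\|\mathcal K_0\|_{L^1(\mathbb R)}$, by Young's inequality applied to $\|h(z)\|_Xe^{-z^2/(2r)}$.

Let $\chi=1_{(0,\infty)}$, and let $J_+$ have the kernel $\chi(z)\chi(y-z)$. It is bounded, because $y^2-z^2\ge(y-z)^2$ for $y>z>0$. With $\mathcal Rh(y)=h(-y)$ we have $J=(I-\mathbb E)(J_+-\mathcal RJ_+\mathcal R)$. Hence $J$ is bounded.

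Put $L=2^k$ and $\Omega(\xi)=\exp((2L|\xi|-\xi^2)/(2r))$. Since $r\ge2$,
$$
\Omega(\xi)\le e^{L|\xi|/2},\qquad\Omega(\xi)\le e^{L^2/2-\xi^2/(4r)}. \tag{4.1}
$$
We construct a polynomial $\Pi$ of degree less than $L^7$, independent of $r$, such that
$$
\int_{\mathbb R}|\chi-\Pi|\,\Omega\,d\xi\le C_r/L. \tag{4.2}
$$

Consider a kernel of Jackson type and its normalized primitive,
$$
\theta(\xi)=\Big(\frac{\sin L\xi}{L\xi}\Big)^{2L^2},\qquad F(\xi)=\frac{\int_{-\infty}^\xi\theta}{\int_{\mathbb R}\theta}.
$$
For $|\xi|\le L^{-2}$ we have $\theta(\xi)\ge(1-1/(6L^2))^{2L^2}\ge2/3$. Thus $\int\theta\ge L^{-2}$. Integrating the bound $\theta(\xi)\le(L|\xi|)^{-2L^2}$ gives
$$
|\chi(\xi)-F(\xi)|\le\min\{1,\ |\xi|(L|\xi|)^{-2L^2}\}.
$$
We split the integral at $|\xi|=e/L$ and use (4.1):
$$
\int|\chi-F|\,\Omega\,d\xi\le\frac{2e^{1+e/2}}{L}+e^{-3L^2/2}\int|\xi|e^{-\xi^2/(4r)}d\xi\le\frac{C_r}{L}.
$$

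The function $\theta$ is the characteristic function of a sum of $2L^2$ independent uniform variables on $[-L,L]$. Therefore $|\theta^{(i)}|\le(2L^3)^i$ for $i\ge0$, and $|F^{(n)}|\le(2L^3)^n$ for $n\ge1$. Take $n=L^7$, and let $\Pi$ be the Taylor polynomial of $F$ at $0$ of degree $n-1$. Then $|F-\Pi|\le(2L^3|\xi|)^n/n!$. Using (4.1), $n!\ge(n/e)^n$ and $|\xi|^ne^{-\xi^2/(8r)}\le(4rn/e)^{n/2}$, we obtain
$$
\int|F-\Pi|\,\Omega\,d\xi\le\sqrt{8\pi r}\;e^{L^2/2}\Big(\frac{16er}{L}\Big)^{L^7/2}\le\frac{C_r}{L}.
$$
This proves (4.2).

Let $T_+$ have the kernel $1_{(0,L)}(z)\Pi(y-z)$. Its values are polynomials of degree less than $L^7$. With $\xi=y-z$ we have $z^2-y^2=-2z\xi-\xi^2$. This is at most $2L|\xi|-\xi^2$ if $0<z<L$, and at most $-2L\xi$ if $y>z\ge L$. The criterion gives
$$
\|J_+-T_+\|_r\le\int|\chi-\Pi|\,\Omega\,d\xi+\frac rL\le\frac{C_r}{L}.
$$
The operator $T_k=(I-\mathbb E)(T_+-\mathcal RT_+\mathcal R)$ has the required properties. ∎

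Taking powers raises the order of approximation and leaves the degree almost unchanged. Fix an integer $m$ with
$$
(m-2)q\ge9. \tag{4.3}
$$
Put $U_{m-1}=J^m$ and $U_k=(J-T_k)^m$ for $k\ge m$. Define
$$
R_k=J^k\mathbb E\quad(0\le k<m),\qquad R_k=U_{k-1}-U_k\quad(k\ge m).
$$
For $k\ge m$ we have $J^m-U_k=\sum_{i=0}^{m-1}J^iT_k(J-T_k)^{m-1-i}$. The values of this operator are polynomials of degree less than $2^{7k}+m\le2^{8k}$. It follows that $R_kh$ is a polynomial of degree less than $2^{8k}$ for every $k\ge0$. Moreover,
$$
R_0=\mathbb E,\qquad\mathbb ER_k=0\quad(k\ge1),\qquad\|R_k\|_r\le C_{r,m}2^{-mk}. \tag{4.4}
$$

Let $h\in C^m(\mathbb R;X)$ with $h,\dots,h^{(m)}\in L^r(\gamma_1;X)$. Iterating $h=\mathbb Eh+Jh'$ gives $h=\sum_{k<m}J^k\mathbb Eh^{(k)}+J^mh^{(m)}$. Hence
$$
\sum_{k=0}^KR_kh^{(k\wedge m)}=h-U_Kh^{(m)}\qquad(K\ge m). \tag{4.5}
$$

### 4.2 A square function inequality

Let $\mathbb E_n$ be the conditional expectation given $y_1,\dots,y_n$. For $\kappa\in\mathcal F$ supported in $\{1,\dots,n\}$, set
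$$
R_\kappa=R^{(1)}_{\kappa_1}\cdots R^{(n)}_{\kappa_n}\mathbb E_n,
$$
where the superscript indicates the variable on which the operator acts. Operators in different variables commute. The definition does not depend on $n$, because $R_0=\mathbb E$. For $h\in L^r(V)$,
$$
R_\kappa h\in\mathcal V_{\mathcal B_\kappa},\qquad\mathcal B_\kappa=\{\nu\in\mathcal F:\nu_j<2^{8\kappa_j}\text{ for all }j\},\qquad\#\mathcal B_\kappa=2^{8|\kappa|}.
$$

The next lemma takes the place of Parseval's identity. Its univariate version has constant exactly one, and so it passes to any number of variables.

**Lemma 4.2** *Let $2\le r<\infty$. There is $A=A(r,m)\ge1$ such that, with $\omega_\kappa=A^{|\kappa|_0}2^{-(m-1)|\kappa|}$,*
$$
\Big\|\sum_{\kappa\in\mathcal F}R_\kappa h_\kappa\Big\|_{L^r(X)}\le\Big\|\Big(\sum_{\kappa\in\mathcal F}\omega_\kappa^2\|h_\kappa\|_X^2\Big)^{1/2}\Big\|_{L^r} \tag{4.6}
$$
*for every Hilbert space $X$ and every family $(h_\kappa)\subset L^r(X)$ for which the right side is finite. The series converges unconditionally in $L^r(X)$.*

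*Proof.* For $\xi,\eta$ in a Hilbert space, put $G(\xi,\eta)=\|\xi\|^{r-2}\|\eta\|^2+\|\eta\|^r$. We first recall the standard estimate
$$
c_rG(\xi,\eta)\le\|\xi+\eta\|^r-\|\xi\|^r-r\|\xi\|^{r-2}\langle\xi,\eta\rangle\le C_rG(\xi,\eta), \tag{4.7}
$$
with $c_r>0$. It is clear for $r=2$. For $r>2$, the second derivative of $\tau\mapsto\|\xi+\tau\eta\|^r$ lies between $r$ and $r(r-1)$ times $\|\xi+\tau\eta\|^{r-2}\|\eta\|^2$. Taylor's formula gives the upper bound. It also gives the lower bound, since by homogeneity and compactness
$$
\int_0^1(1-\tau)\big|\|\xi\|-\tau\|\eta\|\big|^{r-2}d\tau\ge c\,(\|\xi\|+\|\eta\|)^{r-2}.
$$

Next consider one variable and a finite family $(h_k)$. Set
$$
\xi=\mathbb Eh_0,\qquad\eta=\sum_{k\ge1}R_kh_k,\qquad Y=\Big(\sum_{k\ge1}\omega_k^2\|h_k\|^2\Big)^{1/2}.
$$
We have $\|h_k\|\le Y/\omega_k$. By (4.4), there is $C=C(r,m)$ such that, with $\delta=C/A$,
$$
\mathbb E\eta=0,\qquad\mathbb E\|\eta\|^2\le\delta^2\,\mathbb EY^2,\qquad\mathbb E\|\eta\|^r\le\delta^r\,\mathbb EY^r.
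$$
Choose $A\ge1$ so that $\delta\le1$ and $C_r\delta^2\le c_r$. The upper bound in (4.7) gives
$$
\mathbb E\|\xi+\eta\|^r\le\|\xi\|^r+c_r\,\mathbb E\big[\|\xi\|^{r-2}Y^2+Y^r\big].
$$
Now apply the lower bound in $X\times\mathbb R$ to the vectors $(\xi,0)$ and $(h_0-\xi,Y)$. The linear term has mean zero, so
$$
\mathbb E\big(\|h_0\|^2+Y^2\big)^{r/2}\ge\|\xi\|^r+c_r\,\mathbb E\big[\|\xi\|^{r-2}Y^2+Y^r\big].
$$
These two inequalities prove (4.6) in one variable.

For finite families of functions of $n$ variables we use induction on $n$. Write $\kappa=(\kappa',k)$, so that $\omega_\kappa=\omega_{\kappa'}\omega_k$. Apply the induction hypothesis for fixed $y_n$ and integrate. This bounds the left side of (4.6) by
$$
\Big\|\sum_kR_k^{(n)}\big(\omega_{\kappa'}h_{(\kappa',k)}\big)_{\kappa'}\Big\|_{L^r(\ell^2(X))}.
$$
For fixed $y_1,\dots,y_{n-1}$, apply the univariate inequality in the Hilbert space $\ell^2(X)$. Integration gives the right side of (4.6).

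For an arbitrary finite family, choose $n$ so that all its indices are supported in $\{1,\dots,n\}$, and use that $\mathbb E_n$ is a contraction on $L^r(\ell^2(X))$. Finally, apply the finite case to tails of the series. Dominated convergence gives unconditional convergence and the general inequality. ∎

### 4.3 N-term convergence rate in all moments

The weights $\omega_\kappa$ depend on $r$. The next lemma provides numbers $\varepsilon_\kappa$ that do not.

**Lemma 4.3** *Let $(\rho_j^{-1})\in\ell^q$ and let (4.3) hold. There are numbers $\varepsilon_\kappa>0$, depending only on $\rho$, $q$ and $m$, such that*
$$
\sum_{\kappa\in\mathcal F}2^{8|\kappa|}\varepsilon_\kappa^q\le1 \tag{4.8}
$$
*and the following holds. If numbers $c_\mu\ge0$ and $\Phi\ge0$ satisfy $\sum_{|\mu|=n}(\rho^\mu c_\mu/\mu!)^2\le(2n^\beta)^{2n}\Phi^2$ for all $n\ge0$, then for every $2\le r<\infty$*
$$
\sum_{\kappa\in\mathcal F}\Big(\frac{\omega_\kappa}{\varepsilon_\kappa}\,c_{\kappa\wedge m}\Big)^2\le C\Phi^2,\qquad C=C(r,\rho,q,m). \tag{4.9}
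$$

*Proof.* Put
$$
S_n=n^n\sum_{|\mu|=n,\ \max_j\mu_j\le m}\rho^{-q\mu}.
$$
We have $n^n\le e^n\int_0^\infty\tau^ne^{-\tau}d\tau$. Hence, for every $c>0$,
$$
\sum_nc^nS_n\le\int_0^\infty e^{-\tau}\prod_j(1+ec\tau\rho_j^{-q})^m\,d\tau.
$$
The integral is finite, since $\tau^{-1}\sum_j\log(1+ec\tau\rho_j^{-q})\to0$ as $\tau\to\infty$ by dominated convergence. Therefore $S_n^{1/n}\to0$.

For $\kappa\in\mathcal F$, write $\mu=\kappa\wedge m$ and $n=|\mu|$, and define
$$
\varepsilon_\kappa=2^{-(m-2)|\kappa|}\,S_n^{-1/(2q)}\,n^{\beta n}\rho^{-\mu}.
$$
For fixed $\mu$ we have $\sum_{\kappa:\,\kappa\wedge m=\mu}2^{-|\kappa|}\le1$. Together with (4.3) and $\beta q\le1$, this gives
$$
\sum_\kappa2^{8|\kappa|}\varepsilon_\kappa^q\le\sum_nS_n^{1/2}<\infty.
$$
Since $|\kappa|_0\le n$ and $\mu!\le m^n$, we also have
$$
\frac{\omega_\kappa}{\varepsilon_\kappa}\le2^{-|\kappa|}(mA)^nS_n^{1/(2q)}n^{-\beta n}\,\frac{\rho^\mu}{\mu!}.
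$$
The left side of (4.9) is thus at most $\Phi^2\sum_n(2mA)^{2n}S_n^{1/q}$, and this series converges for every $A$. Multiplying all $\varepsilon_\kappa$ by one constant gives (4.8). ∎

**Proposition 4.4** *Under Assumption 2.1,*
$$
u=\sum_{\kappa\in\mathcal F}R_\kappa\,\partial^{\kappa\wedge m}u, \tag{4.10}
$$
*with unconditional convergence in $L^r(V)$ for every $2\le r<\infty$.*

*Proof.* By (4.8), $\varepsilon_\kappa\le1$. Theorem 3.2 and Lemmas 2.3, 4.2 and 4.3 therefore give unconditional convergence.

To identify the sum, fix $n$ and apply (4.5) in each of the first $n$ variables. This is legitimate, since all derivatives of $u$ belong to $L^r(V)$ by (3.1). We obtain
$$
\sum_{\kappa\in\{0,\dots,K\}^n}R_\kappa\partial^{\kappa\wedge m}u=\sum_{S\subset\{1,\dots,n\}}(-1)^{\#S}\Big(\prod_{j\in S}U_K^{(j)}\Big)\mathbb E_n\Big(\prod_{j\in S}\partial_j^m\Big)u.
$$
Since $\|U_K\|_r\to0$, the right side tends to $\mathbb E_nu$ as $K\to\infty$. By martingale convergence, $\mathbb E_nu\to u$ in $L^r(V)$ as $n\to\infty$. ∎

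We can now prove the main result.

**Theorem 4.5** *Let Assumption 2.1 hold. There are nested, downward closed sets $\Lambda_N\subset\mathcal F$ with $\#\Lambda_N\le N$, depending only on $\rho$ and $q$, and polynomials $Q_Nu\in\mathcal V_{\Lambda_N}$, linear in $f$ and independent of $r$, such that*
$$
\Big\|\sup_{N\ge1}N^{1/q}\|u-Q_Nu\|_V\Big\|_{L^r}\le C_r\|f\|_{V'}\qquad\text{for every }1\le r<\infty. \tag{4.11}
$$
*The constants $C_r$ do not depend on $f$. Moreover, $N^{1/q}\|u-Q_Nu\|_V\to0$ almost surely and in every $L^r$, $r<\infty$.*

*Proof.* For $\ell\ge0$ let $\mathcal G_\ell=\{\kappa:\varepsilon_\kappa^q>2^{-\ell}\}$. For $2^\ell\le N<2^{\ell+1}$ define
$$
\Lambda_N=\bigcup_{\kappa\in\mathcal G_\ell}\mathcal B_\kappa,\qquad Q_Nu=\sum_{\kappa\in\mathcal G_\ell}R_\kappa\partial^{\kappa\wedge m}u.
$$
These sets are nested and downward closed, and $Q_Nu\in\mathcal V_{\Lambda_N}$. By (4.8),
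$$
\#\Lambda_N\le\sum_{\kappa\in\mathcal G_\ell}2^{8|\kappa|}\le2^\ell\le N.
$$

It suffices to consider $r\ge2$. We apply Lemma 4.2 in $X=\ell^2(\mathbb N_0;V)$ to
$$
h_\kappa=\big(2^{\ell/q}\,1_{\{\kappa\notin\mathcal G_\ell\}}\,\partial^{\kappa\wedge m}u\big)_{\ell\ge0}.
$$
The condition $\kappa\notin\mathcal G_\ell$ means $2^{\ell/q}\le1/\varepsilon_\kappa$. Summing a geometric series gives
$$
\|h_\kappa\|_X\le C_q\,\varepsilon_\kappa^{-1}\|\partial^{\kappa\wedge m}u\|_V.
$$
By (4.10), the $\ell$-th component of $\sum_\kappa R_\kappa h_\kappa$ is $2^{\ell/q}(u-Q_{2^\ell}u)$. Thus (4.6), (4.9) and (3.1) yield
$$
\Big\|\Big(\sum_{\ell\ge0}2^{2\ell/q}\|u-Q_{2^\ell}u\|_V^2\Big)^{1/2}\Big\|_{L^r}\le C\|\Phi\|_{L^r}\le C_r\|f\|_{V'}.
$$
The supremum in (4.11) is at most $2^{1/q}$ times this square function, which proves (4.11). The terms of an almost surely convergent series tend to zero almost surely. Convergence in $L^r$ then follows by domination. ∎

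**Corollary 4.6** *Let Assumption 2.1 hold and let $w$ be admissible. The Galerkin solutions $u_N^w$ in $\mathcal V_{\Lambda_N}$ satisfy*
$$
\|u-u_N^w\|_{B_w}\le CN^{-1/q}\|f\|_{V'}.
$$
*Under (2.3), the same bound holds in $L^2(V)$. For $w=1$ it holds in $L^r(V)$ for $1\le r<2$, and in addition*
$$
\|\mathbb E(u-u_N^1)\|_V\le CN^{-2/q}\|f\|_{V'}.
$$

*Proof.* The first two assertions follow from (2.2), (2.3) and Theorem 4.5. For $r<2$, Hölder's inequality gives $\|v\|_{L^r(V)}\le\|\check a^{-1/2}\|_{L^{2r/(2-r)}}\|v\|_{B_1}$.

For the last assertion, let $\tilde u$ solve (2.1) with source $\tilde f\in V'$. Galerkin orthogonality gives
$$
\langle\tilde f,\mathbb E(u-u_N^1)\rangle=B_1(\tilde u-\tilde u_N^1,\,u-u_N^1).
$$
The sets $\Lambda_N$ do not depend on the source, so the first assertion applies to both factors. ∎

In particular, the conclusion of [9, Proposition 4.5] holds for the same Galerkin method with $(b_j)\in\ell^p$ in place of $(jb_j)\in\ell^p$.

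### 4.4 Sharpness

We first show that the Hermite series cannot take the place of (4.10).

**Proposition 4.7** *Let $D=(0,1)$, $a_*=0$, $a_0=1$, $\psi_1=1_{(0,1/2)}$, $\psi_j=0$ for $j\ge2$, and $\langle f,v\rangle=v(1/2)$. Then Assumption 2.1 holds for every $q$. However, for every $r>2$ and every ordering of the terms, the partial sums of $\sum_\nu u_\nu H_\nu$ are unbounded in $L^r(V)$.*

*Proof.* The first assertion is clear. The solution is $u=\min\{x,1-x\}/(1+e^{y_1})$. Write $(1+e^{y_1})^{-1}=\sum_nc_nH_n(y_1)$. If the partial sums were bounded, then $|c_n|\,\|H_n\|_{L^r}$ would be bounded.

For $r>2$, Larsson-Cohn [10] proved that $\|H_n\|_{L^r}\sim c(r)\,n^{-1/4}(r-1)^{n/2}$ with $c(r)>0$. Hence $c_n$ would decay geometrically. Cauchy's estimate on $|\tau|=\sqrt n$ for the generating function $e^{\tau z-\tau^2/2}=\sum_nH_n(z)\tau^n/\sqrt{n!}$ gives
$$
|H_n(z)|\le Cn^{1/4}e^{\sqrt n|z|},\qquad z\in\mathbb C,\ n\ge1.
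$$
The series $\sum_nc_nH_n$ would thus define an entire function. This contradicts the pole of $(1+e^z)^{-1}$ at $i\pi$. ∎

We next examine the hypothesis. Let $e_j$ denote the $j$-th unit multiindex.

**Theorem 4.8** *Suppose only that the series for $g$ converges almost surely in $L^\infty(D)$. Let $0<p<2$ and $1/q=1/p-1/2$.*

(i) *If $\sum_j\|u_{e_j}\|_V^p<\infty$ for every $f\in V'$, then there is a positive sequence $\rho$ with $(\rho_j^{-1})\in\ell^q$ and $\sum_j\rho_j^2\psi_j^2\le1$ a.e.*

(ii) *If $p\le1$, then Assumption 2.1 holds if and only if $(\|u_\nu\|_V)\in\ell^p(\mathcal F)$ for every $f\in V'$.*

*Proof.* (i) By Fernique's theorem, $\hat a$ and $1/\check a$ have all moments. The maps $f\mapsto u_{e_j}=\mathbb E[y_ju]$ are therefore bounded. The closed sets $\{f:\sum_j\|u_{e_j}\|_V^p\le n\}$, $n\in\mathbb N$, cover $V'$. Baire's theorem and homogeneity give
$$
\sum_j\|u_{e_j}\|_V^p\le C\|f\|_{V'}^p. \tag{4.12}
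$$

We test this inequality with oscillating sources. For $\varphi\in C_c^\infty(D)$ put $\varphi_n=n^{-1}\varphi\sin(nx_1)$. Then $\nabla\varphi_n=\varphi\cos(nx_1)\nabla x_1+O(1/n)$ in $L^2(D)$. Fix $\zeta\in C_c^\infty(D)$, and let $u^{(n)}$ be the solution with source $f_n=-\Delta\zeta_n$. The Riemann–Lebesgue lemma gives $\|f_n\|_{V'}=\|\zeta_n\|_V\to2^{-1/2}\|\zeta\|_{L^2}$. For almost every $y$ and every $\varphi$,
$$
\check a\,\|u^{(n)}-\varphi_n\|_V\le\|\nabla\zeta_n-a\nabla\varphi_n\|_{L^2}\le\|\zeta-a\varphi\|_{L^2}+O(1/n).
$$
Approximating $\zeta/a$ by $\varphi$ in $L^2(D)$, we deduce that
$$
\|\nabla u^{(n)}-a^{-1}\zeta\cos(nx_1)\nabla x_1\|_{L^2}\to0.
$$
This quantity is bounded by $C/\check a$. Dominated convergence and the Riemann–Lebesgue lemma give
$$
\|u^{(n)}_{e_j}\|_V\to2^{-1/2}\big\|\zeta\,\mathbb E[y_j/a]\big\|_{L^2}.
$$
Gaussian integration by parts gives $\mathbb E[y_j/a]=-\psi_j\,\mathbb E[a_0e^g/a^2]$. The last expectation is bounded below on $D$ by the positive constant $(\operatorname{ess\,inf}a_0)\,\mathbb E[e^{-\|g\|_{L^\infty}}\hat a^{-2}]$. From (4.12), Fatou's lemma and density, we conclude that
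$$
\sum_j\|\psi_j\zeta\|_{L^2}^p\le C_0\|\zeta\|_{L^2}^p\qquad\forall\zeta\in L^2(D). \tag{4.13}
$$

The weights now come from a factorization argument of Maurey type [13], which we include. Indices with $\psi_j=0$ can be given $\rho_j=2^j$, so we assume that $\psi_j\ne0$ for all $j$. Let $\mathcal C_n\subset\mathbb R^n$ be the closure of
$$
\Big\{\Big(\int_D\psi_j^2h\,dx\Big)_{j\le n}:\ h\ge0,\ \int_Dh\,dx=1\Big\}.
$$
This set is compact and convex. Let $z^{(n)}$ maximize $\sum_{j\le n}z_j^{p/2}$ on $\mathcal C_n$. By (4.13), the maximum is at most $C_0$. All coordinates of $z^{(n)}$ are positive, because $\mathcal C_n$ contains a vector with positive coordinates and $z^{p/2}$ has infinite slope at zero.

The first-order optimality condition, applied for every $h$, gives
$$
\sum_{j\le n}(z_j^{(n)})^{p/2-1}\psi_j(x)^2\le\sum_{j\le n}(z_j^{(n)})^{p/2}\le C_0\qquad\text{for a.e. }x.
$$
For fixed $j$, these inequalities keep $z_j^{(n)}$ in a compact subset of $(0,\infty)$. Along a diagonal subsequence, $z_j^{(n)}\to z_j>0$ for every $j$. Put $\rho_j^2=z_j^{p/2-1}/C_0$. Fatou's lemma gives $\sum_j\rho_j^2\psi_j^2\le1$ and $\sum_j\rho_j^{-q}=C_0^{q/2}\sum_jz_j^{p/2}<\infty$.

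(ii) For $p\le1$ we have $q\le2$ and $t=2$, so necessity follows from (i). Conversely, let Assumption 2.1 hold and put $v^\kappa=R_\kappa\partial^{\kappa\wedge m}u$. Apply (4.6) with $r=2$ to each term separately and use (4.9). This gives $\sum_\kappa\varepsilon_\kappa^{-2}\|v^\kappa\|_{L^2(V)}^2<\infty$. Each $v^\kappa$ has at most $2^{8|\kappa|}$ nonzero Hermite coefficients. Using (4.10), $p\le1$ and Hölder's inequality, we obtain
$$
\sum_\nu\|u_\nu\|_V^p\le\sum_\kappa2^{8|\kappa|(1-p/2)}\|v^\kappa\|_{L^2(V)}^p\le\Big(\sum_\kappa2^{8|\kappa|}\varepsilon_\kappa^q\Big)^{1-p/2}\Big(\sum_\kappa\varepsilon_\kappa^{-2}\|v^\kappa\|_{L^2(V)}^2\Big)^{p/2}<\infty.
$$
∎

**Remark 4.9** For no $q$ can the exponent $1/q$ in Theorem 4.5 be increased, even in mean square. Take $\psi_j$ with disjoint supports and $b_j=(j\log^2(j+1))^{-1/q}$. Assumption 2.1 holds with $\rho_j=1/b_j$. Suppose that a larger exponent were valid for all $f$. Then the Hermite coefficients would lie in $\ell^{p'}$, where $1/p'=1/q'+1/2$ for some $q'<q$. Theorem 4.8(i) would give $(b_j)\in\ell^{q'}$, which is false.

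## 5 Spatial Regularity and Finite Element Approximation

### 5.1 Spatial Regularity

Let $W=\{v\in V:\Delta v\in L^2(D)\}$, with the Hilbert norm $\|v\|_W=\|\Delta v\|_{L^2(D)}$.

**Assumption 5.1** *We have $f\in L^2(D)$ and $a_*,a_0,\psi_j\in W^{1,\infty}(D)$. The functions $\bar\psi_j=|\psi_j|+|\nabla\psi_j|$ satisfy Assumption 2.1 with an exponent $\bar q\ge q$ and a sequence $\bar\rho$.*

Let $\bar\beta$, $\bar Z$ and $\bar\Gamma$ be the corresponding objects of Section 2.1. On $\bar\Gamma$, the series for $g$ converges in $W^{1,\infty}(D)$, and $\|\nabla g\|_{L^\infty}\le\bar Z$. Define
$$
\Xi=1+\bar Z+\|\nabla a_0/a_0\|_{L^\infty}+\frac{\|\nabla a_*\|_{L^\infty}}{\check a},\qquad\bar\Phi=\frac{\|f\|_{L^2(D)}}{\check a}+5\,\Xi\,\Phi.
$$
By Lemma 2.3, $\|\bar\Phi\|_{L^r}\le C_r\|f\|_{L^2(D)}$ for every finite $r$.

**Theorem 5.2** *Under Assumption 5.1, for $y\in\bar\Gamma$ and $n\ge0$,*
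$$
\sum_{|\mu|=n}\Big(\frac{\bar\rho^\mu}{\mu!}\|\partial^\mu u(y)\|_W\Big)^2\le(2n^{\bar\beta})^{2n}\bar\Phi(y)^2.
$$

*Proof.* Testing (2.1) with $v/a$ gives $-\Delta u=(f+\nabla a\cdot\nabla u)/a$. Thus $u$ takes values in $W$, and as a $W$-valued function it is smooth in any finite set of coordinates.

Define $z_\mu$ and $\alpha_\lambda$ as in the proof of Theorem 3.2, with $\bar\rho$ in place of $\rho$, and let $\phi_j=\bar\rho_j\bar\psi_j$. The product rule gives $|\psi^\lambda|+|\nabla\psi^\lambda|\le\bar\psi^\lambda$. Hence
$$
|\alpha_\lambda|\le a\,\phi^\lambda/\lambda!,\qquad|\nabla\alpha_\lambda|\le\Xi\,a\,\phi^\lambda/\lambda!.
$$
Differentiating $-a\Delta u=f+\nabla a\cdot\nabla u$ and dividing by $a$, we get for $\mu\ne0$
$$
|\Delta z_\mu|\le\sum_{0\ne\lambda\le\mu}\frac{\phi^\lambda}{\lambda!}|\Delta z_{\mu-\lambda}|+\Xi\sum_{\lambda\le\mu}\frac{\phi^\lambda}{\lambda!}|\nabla z_{\mu-\lambda}|.
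$$
Let $\bar d_n^{\,2}=\sum_{|\mu|=n}\|z_\mu\|_W^2$. Then $\bar d_0\le\bar\Phi$. Since $|\psi_j|\le\bar\psi_j$, Theorem 3.2 applies with $\bar\rho$ and $\bar q$. Together with Lemma 3.1, it gives for $n\ge1$
$$
\bar d_n\le\sum_{l=1}^n\frac{n^{\bar\beta l}}{l!}\,\bar d_{n-l}+\sqrt e\;\Xi\,\Phi\,(2n^{\bar\beta})^n.
$$
Since $(\sqrt e-1)\bar\Phi+\sqrt e\,\Xi\Phi\le\bar\Phi$, induction yields $\bar d_n\le(2n^{\bar\beta})^n\bar\Phi$. ∎

### 5.2 Convergence rates of fully discrete approximations

**Assumption 5.3** *There are nested subspaces $V_M\subset V$, $M\ge0$, with $\dim V_M\le M$, and a number $s>0$, such that the $V$-orthogonal projections $P_M$ onto $V_M$ satisfy*
$$
\|v-P_Mv\|_V\le C(M+1)^{-s}\|v\|_W\qquad\forall v\in W.
$$

For piecewise linear elements on uniformly refined meshes of a convex polytope, this holds with $s=1/d$. Put
$$
s^*=\min\Big\{s,\ \frac{s/q}{s+1/q-1/\bar q}\Big\}.
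$$
This exponent has the form known in mean square from [2, 5, 9]. We allocate the degrees of freedom by thresholding, as in [5].

**Theorem 5.4** *Let Assumptions 2.1, 5.1 and 5.3 hold. For every $N\ge1$ there are integers $M_\nu\ge0$, nonincreasing in $\nu$, with $\sum_\nu M_\nu\le N$, and a function $v_N$ in*
$$
\mathcal U_N=\Big\{\sum_\nu v_\nu H_\nu:\ v_\nu\in V_{M_\nu}\Big\}
$$
*such that, for every $1\le r<\infty$,*
$$
\|u-v_N\|_{L^r(V)}\le C_rN^{-s^*}\|f\|_{L^2(D)}.
$$
*For every admissible $w$, the Galerkin solutions in $\mathcal U_N$ converge at the rate $N^{-s^*}$ in $\|\cdot\|_{B_w}$, and under (2.3) also in $L^2(V)$.*

*Proof.* Since $\bar q\ge q$, condition (4.3) also holds for $\bar q$. Let $\varepsilon_\kappa$ and $\bar\varepsilon_\kappa$ be the numbers of Lemma 4.3 for $(\rho,q)$ and $(\bar\rho,\bar q)$. Put $\eta=N^{-s^*}$ and
$$
M(\kappa)=\begin{cases}\lfloor(\bar\varepsilon_\kappa/\eta)^{1/s}\rfloor&\text{if }\varepsilon_\kappa>\eta,\\0&\text{otherwise.}\end{cases}
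$$
Define
$$
M_\nu=\max\{M(\kappa):\nu\in\mathcal B_\kappa\},\qquad v_N=\sum_\kappa P_{M(\kappa)}R_\kappa\partial^{\kappa\wedge m}u.
$$
The sum is finite, the $M_\nu$ are nonincreasing in $\nu$, and $v_N\in\mathcal U_N$.

In both cases of the definition of $M(\kappa)$, every $h\in W$ satisfies
$$
\|h-P_{M(\kappa)}h\|_V\le C\eta\big(\varepsilon_\kappa^{-1}\|h\|_V+\bar\varepsilon_\kappa^{-1}\|h\|_W\big).
$$
The projections commute with $R_\kappa$, so (4.10) gives
$$
u-v_N=\sum_\kappa R_\kappa(I-P_{M(\kappa)})\partial^{\kappa\wedge m}u.
$$
Apply Lemma 4.2, and then (4.9) once with Theorem 3.2 and once with Theorem 5.2. For $r\ge2$ this yields
$$
\|u-v_N\|_{L^r(V)}\le C_r\,\eta\,\|\Phi+\bar\Phi\|_{L^r},
$$
which is the asserted error bound.

It remains to count the degrees of freedom. We have
$$
\sum_\nu M_\nu\le\sum_\kappa2^{8|\kappa|}M(\kappa)\le\eta^{-1/s}\sum_{\varepsilon_\kappa>\eta}2^{8|\kappa|}\bar\varepsilon_\kappa^{1/s}.
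$$
If $s\bar q\le1$, then $s^*=s$, and the last sum is at most $1$ by (4.8). If $s\bar q>1$, Hölder's inequality and (4.8) bound it by
$$
\Big(\sum_{\varepsilon_\kappa>\eta}2^{8|\kappa|}\Big)^{1-1/(s\bar q)}\le\eta^{-q(1-1/(s\bar q))}.
$$
In both cases $\sum_\nu M_\nu\le\eta^{-1/s^*}=N$. The assertions on Galerkin solutions follow from (2.2). ∎

In particular, the full spatial rate $N^{-s}$ of [9, Theorem 5.6] is attained in every moment if $(\|\psi_j\|_{W^{1,\infty}})\in\ell^p$ with $p\le\min\{1,2/(1+2s)\}$.

## 6 Concluding Remarks

Theorem 4.5 controls statistics of every order. By telescoping and Hölder's inequality, the correlations $\mathbb E[(Q_Nu)^{\otimes k}]$ converge to $\mathbb E[u^{\otimes k}]$ in the Hilbert tensor norm at the rate $N^{-1/q}$, for every $k$. By Markov's inequality, for every $\delta>0$ the probability that $\|u-Q_nu\|_V>n^{\delta-1/q}$ for some $n\ge N$ decays faster than any power of $N$.

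The proof of Theorem 4.5 uses the PDE only through (3.1). It therefore applies to any measurable Hilbert space valued function that is smooth in each finite set of variables and satisfies (3.1) with a function $\Phi$ having all moments.

The results have three limitations. We have not estimated the growth of $C_r$ with $r$. The equivalence in Theorem 4.8 is proved only for $q\le2$. Finally, the bounds for $r>2$ concern the polynomials $Q_Nu$ and $v_N$, and we do not assert them for Galerkin solutions. For the standard Galerkin method, even mean-square convergence is not automatic [14].
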